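\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,threeparttable}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\kind}{k^{\mathrm{ind}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{\textbf{Honest Inference for Synthetic Controls\linebreak without a Bound on Serial Dependence}\vspace{3pt}\\
\large Discounted Placebos Make Independence Least Favourable}
\author{Claude}
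\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Finite-sample intervals for synthetic controls assume that the disturbances are independent over time or that their dependence is bounded, and a short panel can verify neither. We show that for stationary Gaussian errors no bound is needed. The estimator is recomputed at $n$ earlier placebo dates, and the squared placebo errors are averaged with geometrically declining weights. For every $n$ and every autocorrelation function, the tail of the resulting Student ratio is at most the maximum of an explicit function of one variable, whose value at zero is the tail under independence. With a suitable discount, we prove that the maximum is at zero at any level below 8.3 percent once $n$ is large, and at all small levels for each $n\ge3$. Independence is then exactly the least favourable case. The interval covers under long memory, unit roots and stochastic curvature of unknown size, and its expected length exceeds that of the known-variance interval by a factor of at most $1+O(\log n/n)$, uniformly over all of them. The usual equally weighted Student interval undercovers in this class at every level, and the threshold on the level is sharp. The guarantee holds for any donor weights that are independent of the later disturbances, and we bound the loss when they are not.
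\end{abstract}

\section{Introduction}\label{sec:introduction}
A synthetic-control estimate is the effect of an intervention plus the error of a forecast \citep{abadie2003,abadie2010}. When the fit is imperfect, the gap between the treated unit and its synthetic counterpart inherits the persistence of the factors that the weights leave unbalanced. The gap may be autocorrelated, integrated or slowly bending, and a few pre-treatment periods do not reveal which. \citet{spruk2026} obtains a finite-sample interval for this setting from a time split, under independent Gaussian noise and a bound on the curvature of the gap. Serial dependence calls for a second bound, which is expensive. In the leading design of that paper the critical value rises from $2.78$ to $4.16$ over autoregressions with coefficient at most one half. It rises to $19.3$ under the calibration that uses only eigenvalue bounds, and that value diverges as the bounds are relaxed. The question is whether a short honest interval exists when the dependence is not bounded at all.

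This paper shows that it does. Let $X_0$ be the estimation error and let $X_1,\dots,X_n$ be the errors of the same estimator at earlier placebo dates, the most recent first. We studentise by
\[
\widehat\sigma^2=\frac{\sum_{j=1}^nq^jX_j^2}{\sum_{j=1}^nq^j},\qquad 0<q\le1 .
\]
Theorem~\ref{thm:main} bounds $\Prob(|X_0|>k\widehat\sigma)$ over all centred stationary Gaussian laws by a maximum over one scalar, and so gives a valid critical value for every $n$, $q$ and level. Theorem~\ref{thm:exact} gives conditions under which the bound is attained and
\begin{equation}\label{eq:headline}
\sup_{\text{stationary Gaussian laws}}\Prob\big(|X_0|>k\widehat\sigma\big)
=\Prob_{\text{independent}}\big(|X_0|>k\widehat\sigma\big).
\end{equation}
The critical value computed under independence then has exact size over the whole class. The class has no mixing condition, and it contains processes for which no variance estimate is consistent.

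Dependence has two effects on a Student ratio. It makes the scale estimate noisier, which fattens the tail, and it ties the scale estimate to the numerator, which thins the tail. A forecast error has neighbours on one side only, so with equal weights the second effect can be too weak, and we show that the usual Student interval undercovers even as $n\to\infty$. Geometric discounting moves weight toward the numerator and reverses the comparison. In the limit it does so for critical values above $\sqrt3$ and fails for those below it.

Only the second differences of the gap need to be stationary. The class therefore includes random walks, integrated random walks and a Gaussian curvature of unknown variance that lasts through the entire sample, so that a random drift needs no curvature bound. The cost in length is small. At the 5 percent level, numerical evaluation gives critical values of $2.77$ with five placebo dates and $2.31$ with ten, where Student's values are $2.57$ and $2.23$. The main requirement is a validation block several times as long as the post-treatment window.

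Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:theory} states the model and the results. Section~\ref{sec:memory} treats donor weights that depend on the later disturbances, and Section~\ref{sec:numerical} evaluates the bound in short panels. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the limits of the results and conclude. Appendix~\ref{app:proofs} contains all proofs.

\section{Related Literature}\label{sec:literature}
We draw on work about inference for one treated unit and on work about size control under an unknown covariance matrix. We review each and then say what is new here.

\subsection{Inference with a Single Treated Unit}
The time split, the affine anchor, the level allowance and the curvature class used below come from \citet{spruk2026}, whose curvature class follows \citet{rambachan2023}. \citet{ferman2021} study the bias that imperfect fit leaves. Moving the treatment date back to obtain a placebo is a standard check \citep{abadie2015}, and \citet{andrews2003} calibrates an end-of-sample statistic from earlier windows, with validity as the sample grows for a given stationary ergodic process. The conformal procedure of \citet{cwz2021} is exact under exchangeability and approximate under mixing. The $t$-test of \citet{cwz2018} and the prediction intervals of \citet{cattaneo2021} also restrict the dependence.

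Recent work on prediction intervals measures the coverage that dependence can cost. \citet{barber2025} bound the loss of split conformal prediction and show that their bound is sharp over stationary $\beta$-mixing processes. \citet{jiang2026} treat a jackknife under stability and approximate cyclic exchangeability, and \citet{zhai2026} obtain rates that extend to Gaussian long memory. Each of these bounds has a remainder that depends on the strength of the dependence. Online methods \citep{gibbs2021} need no such condition, but their assumption-free guarantee is an average over many forecasts.

\subsection{Size Control under Unknown Covariance}
\citet{preinerstorfer2016} show that autocorrelation robust tests often have size one. \citet{potscher2018} prove that in generic Gaussian regressions some finite critical value controls size over all stationary spectra, and they compute it by numerical search over the covariance model. Theirs is the closest earlier result on the class studied here. \citet{muller2016} construct long-run prediction sets that are valid over a parametric family of persistent spectra.

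The model for our result is the theorem of \citet{bakirov2006} that the $t$-test remains valid at levels below about 8.3 percent for independent Gaussian observations with unequal variances. \citet{ibragimov2010} made it a method for clustered data. We use the integral formula for a quadratic form with one positive eigenvalue on which that theorem rests, as do \citet{muller2022} for spatial correlation and \citet{lau2025} for a single treated cluster. The threshold $\sqrt3$ is the one found by Bakirov and Sz\'ekely, because our bound converges to their extremal family. Exponential weighting of squared errors is an old device for tracking a changing variance \citep{riskmetrics1996}.

\subsection{Addition to the Literature}
Relative to the work on a single treated unit, we remove both the bound on the dependence and the remainder in the coverage, at the cost of Gaussianity. Relative to \citet{potscher2018}, we exhibit a statistic for which the search over all spectra can be replaced by a search over one scalar, identify the least favourable law, and show that the critical value converges to the normal one. Relative to \citet{bakirov2006}, we replace unknown variances by unknown autocorrelations. The new step is Lemma~\ref{lem:det}, which uses stationarity and geometric weights to bound the determinant of the past by the predictability of the future.

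\section{Theory}\label{sec:theory}
We first describe the panel and the estimator, then state the inequality and the interval, and finally turn to the choice of discount.

\subsection{Setting and Restrictions}\label{sec:setup}
Unit $1$ is treated in periods $t=1,\dots,m$, with fixed effects $\tau_t$, and the target is $\theta=m^{-1}\sum_{t=1}^m\tau_t$. The vector $Y_{ct}$ holds the outcomes of $J$ untreated donors. For fixed integers $p\ge2$ and $n\ge1$, the validation block consists of the $p+nm$ periods that end at $t=0$. Earlier periods are available for training and generate the sigma-field $\F$. The donor weights $\widehat w$ are $\F$-measurable and otherwise arbitrary. Write $g_t=Y_{1t}-\widehat w'Y_{ct}$ for the gap and $\Delta^2g_t=g_t-2g_{t-1}+g_{t-2}$ for its second difference. Throughout, $0<\alpha\le1/4$.

\begin{assumption}[Stationary curvature]\label{ass:main}
On the validation and post-treatment periods,
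\[
g_t=\delta_t+\eta_t+(\tau_t+\ell)\mathbf 1\{t\ge1\},
\]
where $\delta_t$ and $\ell$ are $\F$-measurable, $|\Delta^2\delta_t|\le C$ and $|\ell|\le L$ for known $C,L\ge0$. Conditionally on $\F$, the vector $(\Delta^2\eta_t:3-p-nm\le t\le m)$ is centred Gaussian with a Toeplitz covariance matrix.
\end{assumption}

The covariance matrix is unknown, may be singular and may depend on $\F$. The level and the slope of the gap are free. The leading case is $C=L=0$, which has no sensitivity constants. Independent Gaussian $\eta_t$ satisfy the assumption, and so does any centred Gaussian process that is stationary in levels, in first differences or in second differences. An example of the last kind is $\eta_t=Zt^2$ with $Z$ centred normal of any variance.

Two primitive cases deserve mention. Suppose that the untreated outcomes are a deterministic linear trend plus a disturbance vector whose second differences are centred, stationary and Gaussian. If the weights are fixed, or are fitted to predictors independent of the disturbances, we may take $\F$ to be generated by those predictors, and the assumption holds for every spectrum. If the weights are fitted to earlier outcomes by an arbitrary rule, it holds whenever the second differences have finite memory, the initial conditions are fixed, and a buffer as long as that memory separates the blocks. The second case includes any number of integrated or twice integrated factors with arbitrary loadings, observed with moving-average noise. Section~\ref{sec:memory} treats longer memory.

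\subsection{The Anchored Estimator and Its Placebos}\label{sec:estimator}
Let $\lambda=(\lambda_{1-p},\dots,\lambda_0)$ be an $\F$-measurable anchor that balances the trend, so that $\sum_t\lambda_t=1$ and $\sum_tt\lambda_t=(m+1)/2$. Define
\begin{equation}\label{eq:placebo}
\Pi_j=\frac1m\sum_{t=1}^mg_{t-jm}-\sum_{t=1-p}^0\lambda_tg_{t-jm},\qquad j=0,\dots,n.
\end{equation}
The estimator is $\widehat\theta=\Pi_0$. For $j\ge1$, $\Pi_j$ is the same estimator backdated by $jm$ periods, and it uses pre-treatment outcomes only. The contrast in \eqref{eq:placebo} annihilates linear sequences, so it can be written as $\Pi_j=\sum_{t=3-p}^m\beta_t\Delta^2g_{t-jm}$, with coefficients determined by $\lambda$ and with $\beta_m=1/m$. Put $B=C\sum_t|\beta_t|$. For a discount $q\in(0,1]$ chosen in advance, the scale estimate is given by
\begin{equation}\label{eq:scale}
\widehat\sigma^2=\sum_{j=1}^nc_j\big(|\Pi_j|+B\big)^2,\qquad c_j=\frac{q^j}{\sum_{i=1}^nq^i}.
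\end{equation}

\subsection{Finite-Sample Inference}\label{sec:inference}
\subsubsection{A Student Inequality for Stationary Sequences}
Let $\mathcal T_n$ be the set of centred Gaussian laws of $(X_0,\dots,X_n)$ with a Toeplitz covariance matrix. For such a law and $s>0$, define
\begin{equation}\label{eq:psi}
D(s)=\det(I_n+sV),\qquad
\psi(s)=\min_{b\in\R^n}\Big\{s\Var\Big(X_0-\sum_{i=1}^nb_iX_i\Big)+\sum_{i=1}^nq^{-i}b_i^2\Big\},
\end{equation}
where $V$ is the covariance matrix of $(q^{j/2}X_j:1\le j\le n)$. The function $D^{-1/2}$ is the Laplace transform of half the discounted sum of squares. The function $\psi$ measures how hard it is to predict $X_0$ from the past.

\begin{lemma}[Discounted determinant]\label{lem:det}
For every law in $\mathcal T_n$ and every $s>0$,
\[
D(s)\ge\{1+sq^n\Var(X_0)\}\prod_{j=1}^{n-1}\{1+\psi(sq^j)\},
\]
with equality when the $X_j$ are independent.
\end{lemma}

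In words, if the future is hard to predict then so was each past value, and the past is unlikely to have been uniformly small. To turn this into a tail bound, fix $k>0$ and put $a_j=k^2c_j$. For $x\in[0,1]$ and $u\in(0,1)$, write $y=(1-x)u$ and define
\begin{equation}\label{eq:P}
R_x(u)=\frac{y+x}{y+a_n}\prod_{j=1}^{n-1}\frac{y+xq^j}{y+xq^j+a_j},\qquad
P_k(x)=\frac1\pi\int_0^1\sqrt{\frac{R_x(u)}{u(1-u)}}\,du .
\end{equation}

\begin{theorem}[Student inequality under arbitrary serial dependence]\label{thm:main}
For every $n\ge1$, $q\in(0,1]$ and $k>0$,
\begin{equation}\label{eq:main}
P_k(0)\le\sup_{\mathcal T_n}\Prob\Big(X_0^2>k^2\sum_{j=1}^nc_jX_j^2\Big)\le\max_{0\le x\le1}P_k(x).
\end{equation}
The lower bound $P_k(0)$ is the probability of the event when the $X_j$ are independent standard normals.
\end{theorem}

\subsubsection{An Honest Interval}
Since $R_x(u)\le1/a_n$, the function $P_k(x)$ is continuous in $(k,x)$ and tends to zero uniformly as $k\to\infty$. It is strictly decreasing in $k$, and $P_k(0)\to1$ as $k\to0$. There are thus unique numbers $\kind\le k^*$ with
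\[
P_{\kind}(0)=\alpha,\qquad \max_{0\le x\le1}P_{k^*}(x)=\alpha .
\]
Both depend only on $n$, $q$ and $\alpha$. The first is the critical value under independence.

\begin{theorem}[Honesty]\label{thm:honest}
Under Assumption~\ref{ass:main}, for every $n\ge1$ and $q\in(0,1]$, the interval
\begin{equation}\label{eq:ci}
\big[\widehat\theta-(L+B+k^*\widehat\sigma),\ \widehat\theta+(L+B+k^*\widehat\sigma)\big]
\end{equation}
contains $\theta$ with probability at least $1-\alpha$, conditionally on $\F$.
\end{theorem}

\begin{remark}[Approximate stationarity]\label{rem:gamma}
Suppose that the covariance matrix $\Sigma$ of $(X_0,\dots,X_n)$ only satisfies $T\preceq\Sigma\preceq\gamma T$, for an unknown Toeplitz covariance matrix $T$ and a known $\gamma\ge1$. The upper bound in \eqref{eq:main} still holds if $k^2$ is replaced by $\gamma k^2$ inside the probability. Bounds on the eigenvalues of $\Sigma$ are the special case in which $T$ is a multiple of the identity.
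\end{remark}

\subsection{The Choice of Discount}\label{sec:discount}
\subsubsection{When Independence Is Least Favourable}
The two sides of \eqref{eq:main} agree when $P_k$ is maximised at $x=0$, which can be checked in any given design by plotting one curve. The next theorem proves it in two regimes. Let $\Phi$ and $\varphi$ be the standard normal distribution and density, and put
\[
\alpha_*=2\{1-\Phi(\sqrt3)\}\approx0.083 .
\]

\begin{theorem}[Independence is least favourable]\label{thm:exact}
In each of the following cases $k^*=\kind$, and \eqref{eq:headline} holds at $k=\kind$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $n\ge3$, $0<q\le1-2/n$, and $\alpha$ is below a positive threshold that depends only on $n$ and $q$.
\item $\alpha<\alpha_*$, the discounts satisfy $q_n\to1$ and $q_n^{2n}=O(1-q_n)$, and $n$ exceeds a threshold that depends only on $\alpha$ and the sequence $(q_n)$.
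\end{enumerate}
\end{theorem}

The choice $q_n=n^{-1/n}$ satisfies (ii). The conclusion there is an equality at each large $n$, with no remainder. Neither the discounting nor the restriction on the level can be dropped.

\begin{proposition}[Necessity]\label{prop:necessity}
The critical value under independence fails in the limit, in the sense that
\[
\liminf_{n\to\infty}\ \sup_{\mathcal T_n}\Prob\Big(X_0^2>(\kind)^2\sum_{j=1}^nc_jX_j^2\Big)>\alpha,
\]
in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $q=1$, so that $\kind=t_{n,1-\alpha/2}$, and $\alpha$ is arbitrary.
\item $\alpha>\alpha_*$ and $q_n\to1$.
\end{enumerate}
\end{proposition}

\subsubsection{The Price in Length}
\begin{lemma}[Effective degrees of freedom]\label{lem:df}
Let $\nu=1/\sum_jc_j^2$, which equals $(1+q)(1-q^n)/\{(1-q)(1+q^n)\}$ when $q<1$. Then $z_{1-\alpha/2}\le\kind\le t_{\nu,1-\alpha/2}$.
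\end{lemma}

Let $\sigma^2=\Var(\widehat\theta\mid\F)$. An analyst who knew $\sigma$ would report $\widehat\theta\pm z_{1-\alpha/2}\sigma$.

\begin{corollary}[Exact size and optimal length]\label{cor:length}
Let $C=L=0$, $\alpha<\alpha_*$ and $q=n^{-1/n}$. For all large $n$, the infimum of the coverage of \eqref{eq:ci} over Assumption~\ref{ass:main} is exactly $1-\alpha$, and under every law in the class
\[
\E[k^*\widehat\sigma\mid\F]\le t_{\nu,1-\alpha/2}\,\sigma=\Big\{1+O\Big(\frac{\log n}{n}\Big)\Big\}z_{1-\alpha/2}\,\sigma .
\]
The threshold on $n$ and the implied constant depend only on $\alpha$. Conversely, fix the weights and the anchor. Any interval $\widehat\theta\pm H(\Pi_1,\dots,\Pi_n)$ with coverage at least $1-\alpha$ over the class has $\sup\E[H]/\sigma\ge z_{1-\alpha/2}$.
\end{corollary}

For independent data, estimating the variance inflates the critical value by a factor $1+O(1/n)$. Protection against all stationary dependence therefore adds at most a logarithm to that excess.

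\section{Memory across the Split}\label{sec:memory}
Assumption~\ref{ass:main} conditions on the information used to choose the weights. If that information predicts the later disturbances, their conditional law need not be centred or stationary. Because Theorem~\ref{thm:main} holds for each fixed choice under every spectrum, the loss can be bounded in terms of the selection alone.

\begin{proposition}[Dependent weights]\label{prop:memory}
Let the untreated outcome vector be $\mu_t+\varepsilon_t$, where $\mu_t$ is deterministic and $\Delta^2\varepsilon_t$ is any centred stationary Gaussian vector process. Let $\mathcal E$ collect $\Delta^2\varepsilon_t$ for $3-p-nm\le t\le m$. Let the weights and the trend-balancing anchor $S=(\widehat w,\lambda)$ be chosen from any part of the data, subject to $|\Delta^2(\mu_{1t}-\widehat w'\mu_{ct})|\le C$. The probability that \eqref{eq:ci} excludes $\theta$ satisfies the following bounds.
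\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item It is at most $N\alpha$ if $S$ takes values in a fixed set of $N$ candidates.
\item It is at most $\alpha$ plus the total variation distance between the law of $(S,\mathcal E)$ and the product of its marginals.
\item Its limit superior is at most $\alpha$ along any sequence of rules that converge in probability to a constant choice whose estimation error has positive variance, with $n$, $m$, $p$ and the law of $\mathcal E$ fixed.
\end{enumerate}
\end{proposition}

Part (i) needs no split and no condition on the memory, so using level $\alpha/N$ restores a finite-sample guarantee. For arbitrary rules a factor of this kind is unavoidable. If $N$ candidates have independent errors and each fails with probability $\alpha$, a rule that selects a failing one whenever it can fails with probability $1-(1-\alpha)^N$. Part (iii) covers weights fitted to a long pre-treatment sample that includes the validation block.

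\section{Numerical Illustration}\label{sec:numerical}
Table~\ref{tab:values} evaluates \eqref{eq:P} at the 5 percent level in three short designs with $q=1-2/n$. In each row the largest value is at $x=0$, and the critical value exceeds Student's by 16, 8 and 4 percent. The table is numerical evidence that $k^*=\kind$ in these designs. It is not a proof, and none of the results above relies on it.

\begin{table}[htbp]
\centering\small
\begin{threeparttable}
\caption{The bound at the 5 percent critical value under independence}\label{tab:values}
\begin{tabular}{@{}rcccccccc@{}}
\toprule
 & & & & \multicolumn{5}{c}{$P_k(x)$ at $k=\kind$}\\
\cmidrule(l){5-9}
$n$ & $q$ & $t_{n,0.975}$ & $\kind$ & $x=0$ & $0.25$ & $0.5$ & $0.75$ & $1$\\
\midrule
3 & $1/3$ & 3.18 & 3.68 & 0.050 & 0.049 & 0.047 & 0.042 & 0.034\\
5 & $3/5$ & 2.57 & 2.77 & 0.050 & 0.048 & 0.046 & 0.042 & 0.035\\
10 & $4/5$ & 2.23 & 2.31 & 0.050 & 0.048 & 0.046 & 0.043 & 0.041\\
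\bottomrule
\end{tabular}
\begin{tablenotes}[flushleft]\footnotesize
\item \emph{Notes:} The integrals are approximated by the four-point Gauss--Chebyshev rule.
\end{tablenotes}
\end{threeparttable}
\end{table}

\section{Discussion}\label{sec:discussion}
Stationarity takes the place of the numerical bounds. It requires the bending of the gap after treatment to come from the same process as its bending before treatment. Coverage is over that process, with the treatment date fixed. A date chosen in response to the gap is not covered, and neither is a break in the untreated path beyond the allowances $C$ and $L$. Gaussianity is used throughout, although the coverage statements extend by conditioning to mixtures of laws in the class.

The interval does not dominate that of \citet{spruk2026} when the noise is known to be independent. It can charge as much as $(1+k^*)B$ for a deterministic curvature allowance, because dependent noise can offset that curvature in the placebos. Each placebo also uses $m$ periods. With fifteen validation years and $p=2$ there are thirteen placebos for the first-year effect and four for the three-year average, but only one for a ten-year average. The method suits short horizons, or quarterly and monthly panels.

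We have not made the threshold on $n$ in Theorem~\ref{thm:exact}(ii) explicit, and we do not know whether the logarithm in Corollary~\ref{cor:length} is needed. Neither question affects validity, since $k^*$ is valid for every $n$. A sharp finite-sample bound for continuously fitted weights under unlimited memory across the split also remains open.

\section{Conclusion}\label{sec:conclusion}
In a stationary Gaussian model, honest inference for one treated unit does not require a bound on serial dependence. After the placebo errors are discounted geometrically, a maximisation over one scalar gives a critical value that is valid for every spectrum. At the 5 and 1 percent levels, with enough placebo dates, that value is the one computed under independence, and the expected length of the interval is asymptotically no greater than if the variance were known. The practical change is to backdate the estimator and to weight the recent placebo errors more heavily than the old ones.

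\begin{thebibliography}{99}\small
\bibitem[Abadie et~al.(2010)]{abadie2010} Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association} 105, 493--505.
\bibitem[Abadie et~al.(2015)]{abadie2015} Abadie, A., Diamond, A. and Hainmueller, J. (2015). Comparative politics and the synthetic control method. \emph{American Journal of Political Science} 59, 495--510.
\bibitem[Abadie and Gardeazabal(2003)]{abadie2003} Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. \emph{American Economic Review} 93, 113--132.
\bibitem[Andrews(2003)]{andrews2003} Andrews, D.~W.~K. (2003). End-of-sample instability tests. \emph{Econometrica} 71, 1661--1694.
\bibitem[Bakirov and Sz\'ekely(2006)]{bakirov2006} Bakirov, N.~K. and Sz\'ekely, G.~J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{Journal of Mathematical Sciences} 139, 6497--6505.
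\bibitem[Barber and Pananjady(2025)]{barber2025} Barber, R.~F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.
\bibitem[Cattaneo et~al.(2021)]{cattaneo2021} Cattaneo, M.~D., Feng, Y. and Titiunik, R. (2021). Prediction intervals for synthetic control methods. \emph{Journal of the American Statistical Association} 116, 1865--1880.
\bibitem[Chernozhukov et~al.(2018)]{cwz2018} Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2018). A $t$-test for synthetic controls. arXiv:1812.10820.
\bibitem[Chernozhukov et~al.(2021)]{cwz2021} Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{Journal of the American Statistical Association} 116, 1849--1864.
\bibitem[Craig(1991)]{craig1991} Craig, J.~W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{IEEE Military Communications Conference}, 571--575.
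\bibitem[Ferman and Pinto(2021)]{ferman2021} Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. \emph{Quantitative Economics} 12, 1197--1221.
\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021} Gibbs, I. and Cand\`es, E. (2021). Adaptive conformal inference under distribution shift. \emph{Advances in Neural Information Processing Systems} 34.
\bibitem[Ibragimov and M\"uller(2010)]{ibragimov2010} Ibragimov, R. and M\"uller, U.~K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business and Economic Statistics} 28, 453--468.
\bibitem[Jiang et~al.(2026)]{jiang2026} Jiang, H., Barber, R.~F., Pananjady, A. and Xie, Y. (2026). Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.
\bibitem[J.P.~Morgan and Reuters(1996)]{riskmetrics1996} J.P.~Morgan and Reuters (1996). \emph{RiskMetrics Technical Document}, 4th edition.
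\bibitem[Lau and Li(2025)]{lau2025} Lau, C.~P. and Li, X. (2025). Cluster-robust inference with a single treated cluster using the $t$-test. arXiv:2511.05710.
\bibitem[M\"uller and Watson(2016)]{muller2016} M\"uller, U.~K. and Watson, M.~W. (2016). Measuring uncertainty about long-run predictions. \emph{Review of Economic Studies} 83, 1711--1740.
\bibitem[M\"uller and Watson(2022)]{muller2022} M\"uller, U.~K. and Watson, M.~W. (2022). Spatial correlation robust inference. \emph{Econometrica} 90, 2901--2935.
\bibitem[P\"otscher and Preinerstorfer(2018)]{potscher2018} P\"otscher, B.~M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{Journal of Econometrics} 207, 406--431.
\bibitem[Preinerstorfer and P\"otscher(2016)]{preinerstorfer2016} Preinerstorfer, D. and P\"otscher, B.~M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.
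\bibitem[Rambachan and Roth(2023)]{rambachan2023} Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. \emph{Review of Economic Studies} 90, 2555--2591.
\bibitem[Spruk(2026)]{spruk2026} Spruk, R. (2026). Honest inference for synthetic controls with imperfect fit: time-split validity and the choice of anchor. arXiv:2610.32383.
\bibitem[Zhai et~al.(2026)]{zhai2026} Zhai, P.~S., Cheng, M. and Wu, W.~B. (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
Throughout, $Z,Z_0,Z_1,\dots$ are independent standard normals, and $U$ has the arcsine density $\{\pi\sqrt{u(1-u)}\}^{-1}$ on $(0,1)$. Thus $P_k(x)=\E\sqrt{R_x(U)}$. We use the identity of \citet{craig1991},
\begin{equation}\label{eq:craig}
\Prob(Z^2>t)=\E e^{-t/(2U)},\qquad t\ge0 .
\end{equation}
Together with the Laplace transform of a chi-square variable, it gives for all $\mu_1,\dots,\mu_n\ge0$
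\begin{equation}\label{eq:tail}
\Prob\Big(Z_0^2>\sum_{j=1}^n\mu_jZ_j^2\Big)=\E\prod_{j=1}^n(1+\mu_j/U)^{-1/2}.
\end{equation}
We write $\kappa=k^2/\sum_{j=1}^nq^j$, so that $a_j=\kappa q^j$. We also write $y=(1-x)u$ and $u_j=y+xq^j$ for $0\le j<n$. Note that $u_0=u+x(1-u)\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Choose $v_0,\dots,v_n\in\R^{n+1}$ whose Gram matrix is the covariance matrix of $(X_0,\dots,X_n)$, and put $A=\sum_{j=1}^nq^jv_jv_j'$. For any vector $v$ and positive numbers $s_i$, the ridge identity states that
\[
v'\Big(I+\sum_is_iv_iv_i'\Big)^{-1}v=\min_b\Big\{\Big\lVert v-\sum_ib_iv_i\Big\rVert^2+\sum_i\frac{b_i^2}{s_i}\Big\}.
\]
The matrices $A$ and $V$ have the same nonzero eigenvalues. Hence
\begin{equation}\label{eq:vector}
D(s)=\det(I+sA),\qquad \psi(s)=s\,v_0'(I+sA)^{-1}v_0 .
\end{equation}
Add the rank-one terms of $A$ in the order $j=n,n-1,\dots,1$. The matrix determinant lemma gives $D(s)=\prod_{j=1}^n(1+d_j)$, where
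\begin{align*}
d_j&=sq^j\,v_j'\Big(I+s\sum_{i>j}q^iv_iv_i'\Big)^{-1}v_j\\
&=\min_{b\in\R^{n-j}}\Big\{sq^j\Var\Big(X_j-\sum_{i=1}^{n-j}b_iX_{j+i}\Big)+\sum_{i=1}^{n-j}q^{-i}b_i^2\Big\}.
\end{align*}
By stationarity the variance equals $\Var(X_0-\sum_{i=1}^{n-j}b_iX_i)$. So $d_j$ is the minimum that defines $\psi(sq^j)$, under the added constraint that the last $j$ coefficients vanish. It follows that $d_j\ge\psi(sq^j)$ and $d_n=sq^n\Var(X_0)$. Under independence every minimum is attained at $b=0$, which gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $R_0(u)=\prod_{j=1}^n(1+a_j/u)^{-1}$, so \eqref{eq:tail} identifies $P_k(0)$ and proves the lower bound.

For the upper bound, let $\Sigma$ be the covariance matrix. The event is an open set, so its probability under $\Sigma$ is at most the limit inferior of its probability under the Toeplitz matrix $\Sigma+\epsilon I$ as $\epsilon\downarrow0$. We may therefore assume that $\Sigma$ is positive definite. The vectors $v_0,\dots,v_n$ of the preceding proof are then a basis.

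\emph{Step 1: an integral formula.} Let $\ell_0,\dots,\ell_n\ge0$ be the eigenvalues of $A$ and let $e_0,\dots,e_n$ be the coordinates of $v_0$ in a corresponding orthonormal basis. By \eqref{eq:vector},
\[
\psi(s)=\sum_i\frac{se_i^2}{1+s\ell_i}.
\]
Since $v_0$ is not in the range of $A$, this function increases continuously from $0$ to $\infty$. Multiplying $\Sigma$ by $t>0$ changes $\psi(s)$ to $\psi(ts)$ and leaves the probability unchanged, so we may normalise $\psi(1)=\kappa$.

Write $X_j=v_j'\xi$ with $\xi$ a standard normal vector. The event is $\{\xi'M\xi<0\}$, where $M=A-v_0v_0'/\kappa$. By Sylvester's law of inertia, $M$ has one negative eigenvalue and $n$ positive eigenvalues $\mu_1,\dots,\mu_n$. The matrix determinant lemma gives
\[
\det(I+sM)=D(s)\{1-\psi(s)/\kappa\}.
\]
This vanishes at $s=1$, so the negative eigenvalue is $-1$. By \eqref{eq:tail}, the probability of the event is $\E\,Q(1/U)^{-1/2}$, where for $s>1$
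\begin{equation}\label{eq:Q}
Q(s)=\prod_{j=1}^n(1+s\mu_j)=D(s)\,\frac{\psi(s)/\kappa-1}{s-1}.
\end{equation}

\emph{Step 2: a common mixing distribution.} Put
\[
\pi_i=\frac{e_i^2}{\kappa(1+\ell_i)},\qquad x_i=\frac{\ell_i}{1+\ell_i}\in[0,1).
\]
The $\pi_i$ sum to one because $\psi(1)=\kappa$. Fix $u\in(0,1)$, and let $s=1/u$ and $y_i=(1-x_i)u$. Substitution gives
\[
\frac{\psi(s)/\kappa-1}{s-1}=\sum_i\pi_i\frac{y_i}{y_i+x_i},\qquad
\psi(sq^j)=\sum_i\pi_i\frac{a_j}{y_i+x_iq^j},\qquad
sq^n\Var(X_0)=\sum_i\pi_i\frac{a_n}{y_i},
\]
where the last identity uses $\Var(X_0)=\sum_ie_i^2$. Lemma~\ref{lem:det} and \eqref{eq:Q} now yield
\begin{align*}
Q(1/u)&\ge\Big(\sum_i\pi_i\frac{y_i}{y_i+x_i}\Big)\Big(\sum_i\pi_i\frac{y_i+a_n}{y_i}\Big)
\prod_{j=1}^{n-1}\Big(\sum_i\pi_i\frac{y_i+x_iq^j+a_j}{y_i+x_iq^j}\Big)\\
&\ge\prod_iR_{x_i}(u)^{-\pi_i}.
\end{align*}
The second line bounds each arithmetic mean below by the corresponding geometric mean.

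\emph{Step 3: conclusion.} The numbers $\pi_i$ and $x_i$ do not depend on $u$. H\"older's inequality therefore gives
\[
\E\,Q(1/U)^{-1/2}\le\E\prod_iR_{x_i}(U)^{\pi_i/2}\le\prod_iP_k(x_i)^{\pi_i}\le\max_{0\le x\le1}P_k(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the statement in Remark~\ref{rem:gamma}]
The condition is preserved when $\epsilon I$ is added to both $\Sigma$ and $T$. It implies that
\[
\Var\Big(X_j-\sum_{i=1}^{n-j}b_iX_{j+i}\Big)\ge\gamma^{-1}\Var\Big(X_0-\sum_{i=1}^{n-j}b_iX_i\Big).
\]
In the proof of Lemma~\ref{lem:det} we thus have $d_j\ge\psi(sq^j/\gamma)$ and $d_n\ge sq^n\Var(X_0)/\gamma$. Repeat the proof of Theorem~\ref{thm:main} with $\gamma\kappa$ in place of $\kappa$ in the normalisation, in $M$ and in $\pi_i$, keeping $a_j=\kappa q^j$. Then
\[
d_j\ge\sum_i\pi_i\frac{a_j}{y_i+x_iq^j/\gamma}\ge\sum_i\pi_i\frac{a_j}{y_i+x_iq^j},\qquad d_n\ge\sum_i\pi_i\frac{a_n}{y_i},
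\]
and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
Condition on $\F$ and put $X_j=\sum_t\beta_t\Delta^2\eta_{t-jm}$. By Assumption~\ref{ass:main}, the law of $(X_0,\dots,X_n)$ is in $\mathcal T_n$. The contribution of $\delta$ to each $\Pi_j$ is at most $B$ in absolute value. Hence $|\widehat\theta-\theta|\le L+B+|X_0|$, and $|X_j|\le|\Pi_j|+B$ for $j\ge1$. If the interval excludes $\theta$, it follows that $X_0^2>(k^*)^2\sum_jc_jX_j^2$. By Theorem~\ref{thm:main} this has probability at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:df}]
We have
\[
-\log R_0(u)=\int_0^{k^2/u}\sum_{j=1}^n\frac{c_j}{1+tc_j}\,dt .
\]
The integrand is at most one, and by Jensen's inequality it is at least $(1+t/\nu)^{-1}$. So $e^{-k^2/u}\le R_0(u)\le\{1+k^2/(\nu u)\}^{-\nu}$. Taking square roots and expectations and using \eqref{eq:craig} gives $\Prob(|Z|>k)\le P_k(0)\le\Prob(|t_\nu|>k)$.
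\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Fix $u\in(0,1)$. The concave function $t\mapsto t/(t+a_j)$ lies below its tangent at $u$, that is,
\[
\frac{u_j}{u_j+a_j}\le\frac{\widetilde u_j}{u+a_j},\qquad \widetilde u_j=\frac{u^2+a_ju_j}{u+a_j}.
\]
Let $\bar u$ be the mean of the $n$ numbers $u_0,\widetilde u_1,\dots,\widetilde u_{n-1}$. The inequality between arithmetic and geometric means gives
\[
\sqrt{R_x(u)}\le\bar u^{\,n/2}(y+a_n)^{-1/2}\prod_{j=1}^{n-1}(u+a_j)^{-1/2},
\]
with equality at $x=0$. The right side is convex in $x$. Indeed, $\bar u$ and $y+a_n$ are positive and affine in $x$, the map $(a,b)\mapsto a^{3/2}b^{-1/2}$ is convex as the perspective of $a^{3/2}$, and so is its power $n/3\ge1$.

At $x=1$ we have $\bar u\le\bar q+1/a_n$, where $\bar q=n^{-1}\sum_{j=0}^{n-1}q^j$. Therefore
\[
P_k(x)\le(1-x)P_k(0)+x(\bar q+1/a_n)^{n/2}\prod_{j=1}^na_j^{-1/2}.
\]
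On the other hand $\E U^{n/2}\ge(\E U)^{n/2}=2^{-n/2}$, so
\[
P_k(0)\ge\{2(1+1/a_n)\}^{-n/2}\prod_{j=1}^na_j^{-1/2}.
\]
Thus $P_k$ is maximised at zero whenever $(\bar q+1/a_n)(1+1/a_n)\le1/2$. If $q\le1-2/n$ then $\bar q<1/\{n(1-q)\}\le1/2$, so the condition holds for all large $k$. Finally, $\kind\to\infty$ as $\alpha\to0$.
\end{proof}

Part (ii) uses the limit of $R_x(u)$ as the discount tends to one. For $K>0$ and $x\in[0,1)$, define
\[
R^\infty_x(u)=\frac{u_0}{y}\exp\Big(-K\int_0^1\frac{dr}{y+xr}\Big).
\]
This equals $(y/u_0)^{K/x-1}$ for $x>0$ and $e^{-K/u}$ for $x=0$. When $K>3$, the mean of $\sqrt{R_x^\infty(U)}$ is a Student tail with $K/x-1$ degrees of freedom, or a normal tail at $x=0$. The next lemma is a strict, differential form of the comparison of such tails in \citet{bakirov2006}, and we prove it directly.

\begin{lemma}\label{lem:limit}
Let $K>3$ and $x\in[0,1)$. Then $\E\,\partial_x\sqrt{R^\infty_x(U)}<0$.
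\end{lemma}

\begin{proof}
The closed forms show that $\partial_x\sqrt{R^\infty_x(u)}$ is bounded in $u$ and that $R^\infty_x(u)/u\to0$ as $u\to0$. Put $F=\{R^\infty_x(u)/(u(1-u))\}^{1/2}$. Then $(1-u)F$ tends to zero at both ends of $(0,1)$, so its derivative in $u$ has integral zero. It suffices to show that
\begin{equation}\label{eq:flow}
\partial_xF-\frac{\partial_u\{(1-u)F\}}{2(1-x)}
=\frac F2\Big\{\mathcal D\log R^\infty_x+\frac1{2y}\Big\},
\qquad \mathcal D=\partial_x-\frac{1-u}{2(1-x)}\,\partial_u,
\end{equation}
is negative for every $u\in(0,1)$.

Let $h=(1+u)/2$. Then $\mathcal D(y+xr)=r-h$ for each $r$. Also $\int_0^1(y+xr)^{-2}dr=1/(yu_0)$. Define $\bar r=yu_0\int_0^1r(y+xr)^{-2}dr$. Multiplying the braces in \eqref{eq:flow} by $yu_0$ gives
\begin{equation}\label{eq:bracket}
(1-h)y+\big(h+\tfrac12\big)u_0-K(h-\bar r)=\tfrac32u+x(1-u)-K(h-\bar r).
\end{equation}

We claim that $1-2\bar r\ge x(1-u)$. For $x=0$ both sides vanish. For $x>0$, the Cauchy--Schwarz inequality gives $\int_0^1(y+xr)^{-1}dr\le(yu_0)^{-1/2}$. Since $x=u_0-y$,
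\[
\bar r=\frac1x\Big\{yu_0\int_0^1\frac{dr}{y+xr}-y\Big\}\le\frac{\sqrt y}{\sqrt{u_0}+\sqrt y},
\qquad\text{so}\qquad
1-2\bar r\ge\frac{x}{(\sqrt{u_0}+\sqrt y)^2}.
\]
Next, $uu_0+(1-u)y=u$, so a second use of Cauchy--Schwarz gives
\[
(\sqrt{u_0}+\sqrt y)^2\le u\Big(\frac1u+\frac1{1-u}\Big)=\frac1{1-u}.
\]
This proves the claim. It follows that $h-\bar r\ge u_0/2$. As $\tfrac32u+x(1-u)\le\tfrac32u_0$, the expression \eqref{eq:bracket} is at most $(3-K)u_0/2<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Take $k=\kind$ and write $q=q_n$. The conditions imply $q^n\to0$ and $\nu\to\infty$. By Lemma~\ref{lem:df}, $k^2\to K:=z_{1-\alpha/2}^2>3$. Hence
\[
\frac{\kappa}{1-q}\to K,\qquad K_n:=\frac{\log(1+\kappa)}{\log(1/q)}\to K,\qquad q^{2n}=O(\kappa).
\]
Fix $\zeta>0$ with $4\zeta<1-3/K$. All statements below are for large $n$, and $M_1,M_2$ are constants that do not depend on $n$, $x$ or $u$.

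\emph{Step 1: uniform bounds.} Put
\[
\Lambda=\sum_{j=1}^{n-1}\log(1+a_j/u_j),\qquad \rho=y/u_0\in[0,1-x],
\]
so that $R_x(u)=e^{-\Lambda}u_0/(y+a_n)$. We have $u_j\le\rho+q^j$, and $\log(1+\kappa t)\ge t\log(1+\kappa)$ for $t\in[0,1]$. Comparing a sum with an integral,
\begin{equation}\label{eq:lambda1}
\Lambda\ge\log(1+\kappa)\int_1^n\frac{q^t}{\rho+q^t}\,dt\ge K_n\log\frac{q}{\rho+q^n}.
\end{equation}
Moreover $(\rho+q^n)^3\le4\rho+4q^{3n}\le M_1(\rho+a_n)$, because $q^{2n}=O(\kappa)$. Hence
\[
\frac{u_0}{y+a_n}\le\frac1{\rho+a_n}\le\frac{M_1}{(\rho+q^n)^3}\le M_1q^{-3}e^{3\Lambda/K_n},
\]
and so
\begin{equation}\label{eq:Rbound}
\sqrt{R_x(u)}\le M_2e^{-2\zeta\Lambda}.
\end{equation}
We also have $u_j\le u_0$, $a_j\le\zeta$ and $\sum_{j<n}a_j\ge1$. Concavity of the logarithm gives $\Lambda\ge\sum_{j<n}(a_j/\zeta)\log(1+\zeta/u_0)$, so that
\begin{equation}\label{eq:lambda2}
e^{-\zeta\Lambda}\le u_0/\zeta .
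\end{equation}

\emph{Step 2: $x$ near one.} If $x\ge1-\epsilon$ then $\rho\le\epsilon$. By \eqref{eq:lambda1} and \eqref{eq:Rbound},
\[
\limsup_{n\to\infty}\ \sup_{x\ge1-\epsilon}P_k(x)\le M_2\epsilon^{2\zeta K}.
\]
Fix $\epsilon\in(0,1)$ for which the right side is less than $\alpha$.

\emph{Step 3: the remaining $x$.} On $[0,1-\epsilon]$,
\[
\partial_x\log R_x(u)=\frac{1-u}{u_0}+\frac{u}{y+a_n}+\sum_{j=1}^{n-1}\frac{q^j-u}{u_j}\cdot\frac{a_j}{u_j+a_j}.
\]
Here $q^j/u_j\le1/u_0$, $u/u_j\le u/y\le1/\epsilon$ and $a_j/(u_j+a_j)\le\log(1+a_j/u_j)$. The derivative is thus at most $(1/u_0+1/\epsilon)(1+\Lambda)$ in absolute value. By \eqref{eq:Rbound}, \eqref{eq:lambda2} and the boundedness of $(1+\Lambda)e^{-\zeta\Lambda}$, the function $\partial_x\sqrt{R_x(u)}$ is bounded uniformly in $n$, $u$ and $x\le1-\epsilon$. In particular $P_k'(x)=\E\,\partial_x\sqrt{R_x(U)}$.

Let $x_n\to x$ in $[0,1-\epsilon]$ and fix $u\in(0,1)$. The $u_j$ are at least $\epsilon u$, and $a_j=\{\kappa/(1-q)\}(q^j-q^{j+1})$ with $\max_ja_j\to0$. Up to vanishing errors, the sums in $\Lambda$ and in the last display are therefore Riemann sums in $r=q^j$, and
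\[
\Lambda\to K\int_0^1\frac{dr}{y+xr},\qquad
\partial_x\log R_{x_n}(u)\to\frac{1-u}{u_0}+\frac uy+K\int_0^1\frac{r-u}{(y+xr)^2}\,dr .
\]
Thus $R_{x_n}(u)\to R^\infty_x(u)$, and the second limit is $\partial_x\log R^\infty_x(u)$. Bounded convergence and Lemma~\ref{lem:limit} give
\[
P_k'(x_n)\to\E\,\partial_x\sqrt{R_x^\infty(U)}<0 .
\]
The same holds along any subsequence. By compactness, $P_k'<0$ on all of $[0,1-\epsilon]$ for large $n$. With Step 2, this shows that $\max_xP_k(x)=P_k(0)=\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
In both cases $c_1\to0$ and $\nu\ge1/c_1$, so $\kind\to z:=z_{1-\alpha/2}$ by Lemma~\ref{lem:df}. Put $K=z^2$.

(i) Let $W$ be a continuous centred Gaussian process with covariance $e^{-\vartheta|s-t|}$, independent of the $Z_j$. Put $X_j=Z_j+\sqrt\epsilon\,W(j/n)$. This law is in $\mathcal T_n$, and $n^{-1}\sum_{j=1}^nX_j^2\to1+\epsilon\int_0^1W^2$ in probability. The rejection probability converges to $\E\,G(a,v)$, where $a=\sqrt\epsilon\,W(0)$, $v=\epsilon\int_0^1W^2$ and
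\[
G(a,v)=\Phi\big(a-z\sqrt{1+v}\big)+\Phi\big(-a-z\sqrt{1+v}\big).
\]
The function $G$ is even in $a$ and has bounded derivatives of every order on $\R\times[0,\infty)$. Taylor's theorem gives
\[
\frac{G(a,v)-\alpha}{z\varphi(z)}=a^2-v+\frac{K-3}{12}a^4+\frac{1-K}{2}a^2v+\frac{1+K}{4}v^2+O(a^6+v^3).
\]
Let $I_1=\int_0^1e^{-2\vartheta t}dt$ and $I_2=\int_0^1\int_0^1e^{-2\vartheta|s-t|}ds\,dt$. The Gaussian moments are
\[
\E a^2=\E v=\epsilon,\qquad \E a^4=3\epsilon^2,\qquad \E a^2v=\epsilon^2(1+2I_1),\qquad \E v^2=\epsilon^2(1+2I_2).
\]
Therefore
\[
\E\,G(a,v)=\alpha+z\varphi(z)\,\epsilon^2\Big\{(1-K)I_1+\frac{1+K}{2}I_2\Big\}+O(\epsilon^3).
\]
As $\vartheta\to\infty$, $\vartheta I_1\to1/2$ and $\vartheta I_2\to1$, so $\vartheta$ times the braces tends to one. Choosing $\vartheta$ large and then $\epsilon$ small makes the limit exceed $\alpha$.

(ii) Put $X_j=Z_{j\bmod d}$ for a fixed integer $d$. This law is in $\mathcal T_n$. The $c_j$ are nonincreasing and $c_1\to0$, so the total weight of each residue class tends to $1/d$. The Student ratio therefore converges to $T_d=Z_0/(d^{-1}\sum_{i=0}^{d-1}Z_i^2)^{1/2}$. The density of $T_d$ is
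\[
\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\Big(1-\frac{t^2}{d}\Big)_+^{(d-3)/2}
=\varphi(t)\Big\{1-\frac{t^4-6t^2+3}{4d}+O(d^{-2})\Big\},
\]
uniformly on bounded sets. Integrating over $[-z,z]$ gives
\[
\Prob(|T_d|>z)=\alpha+\frac{z(3-K)\varphi(z)}{2d}+O(d^{-2}).
\]
Since $\alpha>\alpha_*$ means $K<3$, this exceeds $\alpha$ for large $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
For $q=n^{-1/n}$ we have $q^{2n}=n^{-2}$, $1-q\sim(\log n)/n$ and $\nu\sim2n/\log n$. Theorem~\ref{thm:exact}(ii) and Lemma~\ref{lem:df} give $k^*=\kind\le t_{\nu,1-\alpha/2}$ for large $n$, and $t_{\nu,1-\alpha/2}=z_{1-\alpha/2}+O(1/\nu)$. With $C=L=0$, each $\Pi_j$ with $j\ge1$ is conditionally centred with variance $\sigma^2$. Jensen's inequality gives $\E[\widehat\sigma\mid\F]\le\sigma$, which proves the bound on the length.

For the other two claims, let $b(\omega)=\sum_t\beta_te^{it\omega}$, a nonzero trigonometric polynomial. Give $\Delta^2\eta$ the spectral density $\{2\pi(|b(\omega)|^2+\epsilon)\}^{-1}$ on $[-\pi,\pi]$. The errors $X_j$ in the proof of Theorem~\ref{thm:honest} then have lag-$j$ autocovariance
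\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{ijm\omega}\frac{|b(\omega)|^2}{|b(\omega)|^2+\epsilon}\,d\omega\longrightarrow\mathbf 1\{j=0\}\qquad(\epsilon\downarrow0).
\]
Their joint density converges to the standard normal density, pointwise and in total variation, and $\sigma\to1$. The coverage of \eqref{eq:ci} thus tends to $1-P_{\kind}(0)=1-\alpha$.

By the same convergence, any honest $H$ has coverage at least $1-\alpha$ in the limit. Concavity of $\Phi$ on $[0,\infty)$ gives
\[
1-\alpha\le\E\{2\Phi(H(Z_1,\dots,Z_n))-1\}\le2\Phi\big(\E H(Z_1,\dots,Z_n)\big)-1 .
\]
So $\E H(Z_1,\dots,Z_n)\ge z_{1-\alpha/2}$. Fatou's lemma, applied to the densities, gives $\liminf_{\epsilon\downarrow0}\E[H]/\sigma\ge z_{1-\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
For a fixed choice $s=(w,\lambda)$, let $X_j(s)$ be the contrast \eqref{eq:placebo} applied to $\varepsilon_{1t}-w'\varepsilon_{ct}$. Put
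\[
f(s,\mathcal E)=X_0(s)^2-(k^*)^2\sum_{j=1}^nc_jX_j(s)^2 .
\]
As in the proof of Theorem~\ref{thm:honest}, exclusion of $\theta$ implies $f(S,\mathcal E)>0$, and $\Prob\{f(s,\mathcal E)>0\}\le\alpha$ for each fixed $s$. A union bound gives (i). Under the product of the marginals the event has probability at most $\alpha$ by Fubini's theorem, which gives (ii).

For (iii), let $s_*$ be the limit. The function $f$ is continuous, so $f(S,\mathcal E)$ converges in distribution to $f(s_*,\mathcal E)$. This is a quadratic form in a Gaussian vector. Its mean $\{1-(k^*)^2\}\Var X_0(s_*)$ is nonzero, because $k^*\ge z_{1-\alpha/2}>1$. It therefore vanishes with probability zero, and $\Prob\{f(S,\mathcal E)>0\}\to\Prob\{f(s_*,\mathcal E)>0\}\le\alpha$.
\end{proof}

\end{document}
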